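\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}{\mathbb{T}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Rset}{\mathbb{R}}

\title{A short proof of the functional limit law\\ for change point detection in the Linear Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changes in the direction or speed of a movement can be detected by comparing least squares slopes in two adjacent moving windows. For their Linear Walk model, Plomer et al.\ used generic chaining to show that the scaled slope differences converge in distribution, in the supremum norm, to a Gaussian process. We derive this theorem from an exact identity. On a grid with $h$ points per window, the limit process equals $\sqrt{1-h^{-2}}$ times the slope statistic plus $h^{-1}$ times an independent classical MOSUM statistic. Convergence then follows by bounding a maximum of squares by their sum. No tightness argument, invariance principle or Riemann sum is needed. We also give a short proof that the parameter estimators are uniformly strongly consistent, which extends the limit law to the statistic with estimated variance.
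\end{abstract}

\section{Introduction}

\subsection{Motivation}

Organelles in plant root cells often travel along nearly straight paths and then suddenly turn or change their pace. Plomer, Ernst, Gebhardt, Schleiff, Neininger and Schneider \cite{Plomer} model such tracks by a Linear Walk (LW), a piecewise linear path in the plane that is observed with independent normal errors. To find change points, they estimate the drift in both halves of a moving double window and take the scaled difference.

The main theoretical result of \cite{Plomer}, Proposition 3.4 there, is a functional limit law for this process of differences under the null hypothesis of no change. The limit is a Gaussian process that does not depend on the model parameters. The purpose of the present article is to show that the discrete process is already contained in this limit, up to an explicit remainder of order one over the window size. This reduces the limit law to a one-line estimate.

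\subsection{State of the art}\label{sec:state}

The proof in \cite[Appendix C]{Plomer} establishes convergence of the finite dimensional distributions and tightness. Continuity of the limit is taken from a criterion of Fernique \cite{Fernique}. The discrete covariances are approximated as Riemann sums, and H\"older bounds for the canonical metrics are derived. A criterion of Pollard \cite{Pollard} is then checked with a moment bound of Dirksen \cite{Dirksen}, which rests on Talagrand's generic chaining \cite{Talagrand}. We know of no other written proof for this statistic.

Two general methods offer alternatives. First, Norvai\v{s}a and Ra\v{c}kauskas \cite{NR} prove a central limit theorem for weighted sums that is uniform over bounded sets of weight functions of finite $q$-variation, $q<2$. Citing it would move the work into their entropy and equicontinuity estimates. Second, one can pass to partial sums by Abel summation, apply an invariance principle and approximate the resulting sums uniformly by integrals. This technique is standard in change point analysis (see, e.g., \cite{GHK}, and \cite{KK,Messer} for invariance principles in the MOSUM setting), and it is the shortest other route we know. Differences of local slopes were studied earlier by Bertrand, Fhima and Guillin \cite{BFG} and by Kim, Oh and Cho \cite{KOC}. These authors consider extreme value limits for windows that are short relative to the sample.

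Our ingredients are known. The representation of the limit as a Brownian integral is recorded, but not used, in \cite[Remark C.1]{Plomer}. Realizing normal errors as Brownian increments is classical. The additional variables $\tilde Z_j$ below are, up to a constant factor, the space-time L\'evy areas used by Foster, Lyons and Oberhauser \cite{FLO}. The expansion \eqref{eq:twoscale} is a refinement relation for Legendre polynomials of the kind that underlies Alpert's multiwavelets \cite{Alpert}. What we add is the identity \eqref{eq:identity}, which we have not seen elsewhere, and the proof of the limit law from it.

\subsection{Aims and plan of the paper}

We have two aims. The first is a simple proof of the limit law. After recalling the model in Section \ref{sec:model}, we state the identity and the limit law in Section \ref{sec:process}. The complete proof, including the continuity and the covariance of the limit, is Appendix \ref{app:main}. It is independent of the other appendices and uses no result of \cite{Plomer}.

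The second aim is to treat the other asymptotic result of \cite{Plomer}, the strong consistency of the estimators, with similarly little effort. We obtain it uniformly in the position of the window (Section \ref{sec:estimation}) and apply it to the test statistic in Section \ref{sec:application}.

\section{The Linear Walk}\label{sec:model}

\subsection{Notation and model assumptions}

All statements concern the null hypothesis, under which the positions of an LW are
\begin{align*}
X_i=b+i\mu+\sigma Z_i,\qquad i\in\Nset.
\end{align*}
Here $b,\mu\in\Rset^2$, $\sigma>0$, and the $Z_i$ are independent standard normal vectors in $\Rset^2$. The polar coordinates of $\mu$ are the direction and the step length.

We fix real numbers $T>0$ and $0<\eta<T/2$ and put $\para:=[\eta,T-\eta]$. In asymptotic statements the window size is
\begin{align*}
h=h_n:=\lfloor n\eta\rfloor,
\end{align*}
and $n$ is so large that $h\ge3$. This includes the case $\eta\in\Nset$, $h=n\eta$ that is worked out in \cite{Plomer}.

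We write $\|\cdot\|$ for the Euclidean norm and $D(\para)$ for the space of $\Rset^2$-valued c\`adl\`ag functions on $\para$ with the norm $\|f\|_\infty:=\sup_{t\in\para}\|f(t)\|$. Convergence in distribution means convergence of the expectations of all bounded $\|\cdot\|_\infty$-continuous functionals. Each of our processes has its paths either in a finite dimensional space of step functions or in the separable space of continuous functions, so each is Borel measurable. The distance of two such processes is a supremum over countably many times and hence also measurable.

\subsection{Parameter estimation}\label{sec:estimation}

Let $w(h,j):=2j-h-1$. The least squares estimators from the window $X_{i+1},\ldots,X_{i+h}$ are\footnote{We use the form of $\hat\mu$ derived in \cite[Appendix A]{Plomer}. The paired form in Proposition 2.3 there is printed with the opposite sign, which does not affect the law of the process of differences.}
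\begin{align*}
\hat\mu(i,h)&:=\frac{6}{h^3-h}\sum_{j=1}^h w(h,j)X_{i+j},\\
\hat b(i,h)&:=\frac1h\sum_{j=1}^hX_{i+j}-\Big(i+\frac{h+1}{2}\Big)\hat\mu(i,h),\\
\hat\sigma^2(i,h)&:=\frac1{2h-4}\sum_{j=1}^h\big\|X_{i+j}-(i+j)\hat\mu(i,h)-\hat b(i,h)\big\|^2.
\end{align*}
The maximum likelihood estimator of $\sigma^2$ has $2h$ in place of $2h-4$, which changes none of the limits below. From $\sum_j w(h,j)=0$ and $\sum_j w(h,j)^2=2\sum_j j\,w(h,j)=(h^3-h)/3$ we get
\begin{align}\label{eq:muerror}
\hat\mu(i,h)-\mu=\frac{6\sigma}{h^3-h}\sum_{j=1}^h w(h,j)Z_{i+j}\ \sim\ \mathcal N\Big(0,\frac{12\sigma^2}{h^3-h}I_2\Big).
\end{align}

\begin{proposition}[Uniform strong consistency]\label{prop:consistency}
As $n\to\infty$, almost surely
\begin{align*}
\max_{0\le i\le nT}\Big(\|\hat\mu(i,h)-\mu\|+\|\hat b(i,h)-b\|+|\hat\sigma^2(i,h)-\sigma^2|\Big)\to0.
\end{align*}
\end{proposition}

Since $T$ can be arbitrarily large, the choice $i=\lfloor nt\rfloor$ gives the pointwise statement \cite[Proposition 3.1]{Plomer}. The proof in Appendix \ref{app:consistency} adds up the sixth moments of the errors.

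\section{The process of differences and its limit}\label{sec:process}

\subsection{The kernel statistic and the classical MOSUM}

\begin{definition}[Process of differences]\label{def:process}
For integers $i\ge h$ and for $t\in\para$, let
\begin{align*}
\Gamma^{LW}_{h,i}:=\frac{\hat\mu(i,h)-\hat\mu(i-h,h)}{\sqrt{24\sigma^2/(h^3-h)}}
\qquad\text{and}\qquad
\Upsilon^{(n)}_t:=\Gamma^{LW}_{h_n,\lfloor nt\rfloor}.
\end{align*}
\end{definition}

By \eqref{eq:muerror}, the model parameters cancel:
\begin{align}\label{eq:LW}
\Gamma^{LW}_{h,i}=\sqrt{\frac{3}{2(h^3-h)}}\ \sum_{j=1}^h w(h,j)\big(Z_{i+j}-Z_{i-h+j}\big).
\end{align}
The reference model in \cite{Plomer} is a Random Walk (RW) with increments $\mu+\sigma\tilde Z_i$, where the $\tilde Z_i$ are again independent standard normal vectors. Its process of differences is the classical MOSUM statistic
\begin{align}\label{eq:RW}
\Gamma^{RW}_{h,i}:=\frac1{\sqrt{2h}}\sum_{j=1}^h\big(\tilde Z_{i+j}-\tilde Z_{i-h+j}\big).
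\end{align}
It will appear as our remainder term. All we need to know about it is that $\E\|\Gamma^{RW}_{h,i}\|^2=2$.

\subsection{The Limit Process}\label{sec:limit}

We measure time in window lengths. Let $W$ be a standard planar Brownian motion, let $\ell(v):=\sqrt3\,(2v-1)\mathbf 1_{(0,1]}(v)$, and set
\begin{align*}
V_x:=\int\ell(v-x)\,dW_v\quad(x\ge0),\qquad U_x:=\frac{V_x-V_{x-1}}{\sqrt2}\quad(x\ge1).
\end{align*}
Thus $V_x$ is the normalized slope of white noise in the window $(x,x+1]$.

\begin{proposition}[The limit]\label{prop:limit}
The process $U$ has a version with continuous paths. Its two coordinates are independent centered Gaussian processes with covariance function $(x,y)\mapsto\kappa(|x-y|)$, where
\begin{align}\label{eq:kappa}
\kappa(x):=\begin{cases}
3x^3-3x^2-\frac32x+1,&0\le x\le1,\\[1mm]
-x^3+3x^2-\frac32x-1,&1\le x\le2,\\[1mm]
0,&x\ge2.
\end{cases}
\end{align}
\end{proposition}

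We always use this version. Then $\Upsilon_t:=U_{t/\eta}$, $t\in\para$, is the limit process of \cite{Plomer}, with covariance $\kappa(|s-t|/\eta)$ in each coordinate.

Now cut a window into $h$ equal cells. The linear function $\ell$ is the sum of a staircase and a sawtooth. The heights of the stairs are proportional to the weights $w(h,j)$ of the LW statistic. The teeth are all alike, just as the weights of the RW statistic, and they are $h$ times lower than $\ell$. Integrating against $W$ gives the following identity.

\begin{proposition}[Exact decomposition]\label{prop:identity}
For every integer $h\ge2$ one can construct from $W$ independent standard normal vectors $Z_1,\tilde Z_1,Z_2,\tilde Z_2,\ldots$ such that the statistics \eqref{eq:LW} and \eqref{eq:RW} satisfy, almost surely for all integers $i\ge h$,
\begin{align}\label{eq:identity}
U_{i/h}=\sqrt{1-h^{-2}}\ \Gamma^{LW}_{h,i}+h^{-1}\,\Gamma^{RW}_{h,i}.
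\end{align}
\end{proposition}

This leads to the main result. We state it for both coordinates jointly, and \cite[Proposition 3.4]{Plomer} is its first coordinate.

\begin{proposition}[Functional limit law]\label{prop:main}
As $n\to\infty$,
\begin{align*}
\Upsilon^{(n)}\stackrel{d}{\longrightarrow}\Upsilon\qquad\text{in }(D(\para),\|\cdot\|_\infty).
\end{align*}
If for each $n$ the errors are those of Proposition \ref{prop:identity} with $h=h_n$, then even $\|\Upsilon^{(n)}-\Upsilon\|_\infty\to0$ in probability.
\end{proposition}

The reason is that there are $\mathrm O(n)$ grid points, while the remainder in \eqref{eq:identity} has variance $\mathrm O(n^{-2})$ at each of them. The three propositions are proved in Appendix \ref{app:main}.

\section{Application}\label{sec:application}

In practice $\sigma^2$ is unknown, and the test in \cite{Plomer} uses the process
\begin{align*}
G^{(n)}_t:=\frac{\hat\mu(i,h)-\hat\mu(i-h,h)}{\sqrt{\frac{12}{h^3-h}\big(\hat\sigma^2(i-h,h)+\hat\sigma^2(i,h)\big)}},\qquad i=\lfloor nt\rfloor,\quad t\in\para.
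\end{align*}
It is pointed out in \cite[Remark 3.5]{Plomer} that a limit law for $G^{(n)}$ would follow from uniform consistency of $\hat\sigma^2$. Proposition \ref{prop:consistency} supplies this.

\begin{proposition}[Estimated variance]\label{prop:student}
As $n\to\infty$, we have $G^{(n)}\stackrel{d}{\longrightarrow}\Upsilon$ in $(D(\para),\|\cdot\|_\infty)$.
\end{proposition}

The proof is in Appendix \ref{app:student}. In particular, the test statistic $\|G^{(n)}\|_\infty$ has the same limit law as $\|\Upsilon^{(n)}\|_\infty$, from which the rejection threshold is simulated.

\begin{remark}
Propositions \ref{prop:main} and \ref{prop:student} hold jointly for finitely many windows $\eta\in\Nset$ applied to the same track. Indeed, take one planar Brownian motion $B$ and use $W_v:=\eta^{-1/2}B_{\eta v}$ for the window $\eta$. The errors constructed in Appendix \ref{app:identity} are then $Z_j=\sqrt n\,(B_{j/n}-B_{(j-1)/n})$ for every $\eta$, and convergence in probability holds for all windows at once.
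\end{remark}

\section{Discussion}

The proof of the limit law needs the basic properties of the Wiener integral, one integral of a quadratic polynomial, and the splitting of a linear function into a staircase and a sawtooth. The finite dimensional distributions and the oscillations of $\Upsilon^{(n)}$ are never examined. This removes the covariance approximation, the metric bounds and the chaining of \cite{Plomer}. It also avoids a delicate point: $\Upsilon^{(n)}$ has jumps, so a H\"older bound for its canonical metric as in \cite[Proposition C.2]{Plomer} has to be restricted, for example to grid points. Compared with the Abel summation route of Section \ref{sec:state}, no limit theorem for partial sums is invoked and no sum is approximated by an integral.

The identity also shows that the two statistics of \cite{Plomer}, introduced there for different models, are independent components of one process. The argument works in any number of dimensions. It does rely on normal errors, which are part of the definition of the LW. For other error distributions, the methods based on invariance principles remain the natural tool.

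\appendix

\section{Proof of Proposition \ref{prop:consistency}}\label{app:consistency}

Let $\Delta_{n,i}$ be any one of the three summands in the maximum. We claim that $\E\Delta_{n,i}^6=\mathrm O(n^{-3})$ uniformly in $0\le i\le nT$.

By \eqref{eq:muerror}, the coordinates of $\hat\mu(i,h)-\mu$ are centered normal with variance $\mathrm O(n^{-3})$. Hence those of
\begin{align*}
\hat b(i,h)-b=\frac\sigma h\sum_{j=1}^hZ_{i+j}-\Big(i+\frac{h+1}2\Big)\big(\hat\mu(i,h)-\mu\big)
\end{align*}
are centered normal with variance $\mathrm O(n^{-1})$, uniformly in $i\le nT$. This proves the claim for $\hat\mu$ and $\hat b$.

In each coordinate, the vector of least squares residuals is the orthogonal projection of the error vector onto the $(h-2)$-dimensional orthogonal complement of $(1,\ldots,1)$ and $(1,\ldots,h)$. So $\hat\sigma^2(i,h)-\sigma^2$ is distributed as $\sigma^2m^{-1}\sum_{k=1}^m(\xi_k^2-1)$, with $m=2h-4$ and independent standard normal $\xi_k$. In the sixth power of this sum, a term has expectation zero unless each of its indices occurs at least twice. There are $\mathrm O(m^3)$ such terms, which proves the claim for $\hat\sigma^2$.

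Consequently $\E\sum_n\sum_{0\le i\le nT}\Delta_{n,i}^6=\sum_n\mathrm O(n^{-2})<\infty$. The double sum is therefore almost surely finite, and $\max_{i}\Delta_{n,i}\to0$ almost surely. \hfill$\square$

\section{Proof of the functional limit law}\label{app:main}

We use two textbook properties of the Wiener integral, see \cite[Section 2.3]{Kuo}.
\begin{enumerate}
\item[(W1)] The map $f\mapsto\int f\,dW$ is linear on $L^2[0,\infty)$. Its values are jointly centered Gaussian, and the cross covariance matrix of $\int f\,dW$ and $\int g\,dW$ is $(\int fg\,dv)\,I_2$.
\item[(W2)] If $f$ is continuously differentiable on $[a,c]$, then almost surely $\int_a^cf\,dW=f(c)W_c-f(a)W_a-\int_a^cf'(v)W_v\,dv$.
\end{enumerate}

\subsection{The limit process}

\noindent\emph{Proof of Proposition \ref{prop:limit}.}
By (W2), $V_x=\sqrt3\,\big(W_x+W_{x+1}-2\int_x^{x+1}W_v\,dv\big)$, which is continuous in $x$. By (W1), the coordinates of $V$ are independent and centered Gaussian, with covariance $\rho(x):=\int\ell(v)\ell(v-x)\,dv$ at lag $x\ge0$. This vanishes for $x\ge1$. For $0\le x\le1$, the substitution $u=2v-1-x$ gives
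\begin{align*}
\rho(x)=\frac32\int_{-(1-x)}^{1-x}(u^2-x^2)\,du=1-3x+2x^3.
\end{align*}
The covariance of a coordinate of $U$ at lag $x\ge0$ is therefore $\rho(x)-\frac12\rho(|x-1|)$, since $\rho(x+1)=0$. Inserting $\rho$ yields \eqref{eq:kappa}. \hfill$\square$

\subsection{The discrete processes for fixed window size}\label{app:identity}

\noindent\emph{Proof of Proposition \ref{prop:identity}.}
For $k\in\Nset$, the functions
\begin{align*}
\varphi_k(v):=\sqrt h\,\mathbf 1_{(0,1]}(hv-k+1),\qquad\tilde\varphi_k(v):=\sqrt h\,\ell(hv-k+1)
\end{align*}
vanish outside the $k$th cell $((k-1)/h,k/h]$. As $\int\ell=0$ and $\int\ell^2=1$, they form an orthonormal system. By (W1), the vectors $Z_k:=\int\varphi_k\,dW$ and $\tilde Z_k:=\int\tilde\varphi_k\,dW$ are independent and standard normal. For every integer $i\ge0$,
\begin{align}\label{eq:twoscale}
\ell(v-i/h)=h^{-3/2}\sum_{j=1}^h\Big(\sqrt3\,w(h,j)\,\varphi_{i+j}(v)+\tilde\varphi_{i+j}(v)\Big).
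\end{align}
Indeed, both sides vanish outside the cells $i+1,\ldots,i+h$, and on cell $i+j$ the equation, multiplied by $h/\sqrt3$, reads
\begin{align*}
2hv-2i-h=(2j-h-1)+\big(2(hv-i-j+1)-1\big).
\end{align*}
Integrating \eqref{eq:twoscale} against $W$ gives
\begin{align*}
V_{i/h}=h^{-3/2}\sum_{j=1}^h\Big(\sqrt3\,w(h,j)\,Z_{i+j}+\tilde Z_{i+j}\Big).
\end{align*}
For $i\ge h$, subtract the same formula with $i-h$ in place of $i$ and divide by $\sqrt2$. By \eqref{eq:LW} and \eqref{eq:RW}, the result is \eqref{eq:identity}. \hfill$\square$

\subsection{Convergence of the processes}\label{app:convergence}

\noindent\emph{Proof of Proposition \ref{prop:main}.}
For each $n$ we use the errors just constructed, with $h=h_n$. This does not change the law of $\Upsilon^{(n)}$. By \eqref{eq:identity},
\begin{align*}
\big\|\sqrt{1-h^{-2}}\,\Upsilon^{(n)}-\Upsilon\big\|_\infty
\le\sup_{t\in\para}\big\|U_{\lfloor nt\rfloor/h}-U_{t/\eta}\big\|+\frac1h\max_{h\le i\le nT}\big\|\Gamma^{RW}_{h,i}\big\|.
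\end{align*}
The first term tends to zero almost surely, because $\lfloor nt\rfloor/h\to t/\eta$ uniformly on $\para$ and $U$ is uniformly continuous on compact sets. The second term has mean square at most
\begin{align*}
\frac1{h^2}\sum_{h\le i\le nT}\E\big\|\Gamma^{RW}_{h,i}\big\|^2\le\frac{2nT}{h^2}\to0.
\end{align*}
As $\sqrt{1-h^{-2}}\to1$ and $\|\Upsilon\|_\infty<\infty$, we obtain $\|\Upsilon^{(n)}-\Upsilon\|_\infty\to0$ in probability. Every subsequence thus has a further subsequence that converges almost surely, and dominated convergence gives $\E F(\Upsilon^{(n)})\to\E F(\Upsilon)$ for all bounded continuous $F:D(\para)\to\Rset$. \hfill$\square$

\section{Proof of Proposition \ref{prop:student}}\label{app:student}

We have $G^{(n)}_t=R^{(n)}_t\Upsilon^{(n)}_t$, where
\begin{align*}
R^{(n)}_t:=\Big(\frac{2\sigma^2}{\hat\sigma^2(\lfloor nt\rfloor-h,h)+\hat\sigma^2(\lfloor nt\rfloor,h)}\Big)^{1/2}.
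\end{align*}
By Proposition \ref{prop:consistency}, $\sup_{t\in\para}|R^{(n)}_t-1|\to0$ in probability. This depends only on the law of the errors for each $n$, so it remains true for the errors used in Appendix \ref{app:convergence}. For these,
\begin{align*}
\|G^{(n)}-\Upsilon\|_\infty\le\|\Upsilon^{(n)}\|_\infty\,\sup_{t\in\para}|R^{(n)}_t-1|+\|\Upsilon^{(n)}-\Upsilon\|_\infty\to0
\end{align*}
in probability, and convergence in distribution follows as before. \hfill$\square$

\end{document}
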